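# Strong converse inequalities for the Cesàro means of one-parameter nonexpansive semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many iterative methods use a nonexpansive semigroup $\{G(t)\}$ only through its Cesàro means $\sigma_t$. We ask whether the residual of a single mean controls the displacement of the orbit up to a constant factor. In a Hilbert space we prove
$$\max_{0\le h\le t}\|x-G(h)x\|\le 3\|x-\sigma_tx\|,$$
with no assumption of boundedness or of existence of fixed points. If the uniform weight is replaced by a probability measure on $[0,1]$, an inequality of this form holds for all nonexpansive semigroups in Hilbert spaces if and only if the measure satisfies Cramér's condition. For Cesàro means, the inequality extends, with another constant, to every Banach space with uniform normal structure. Conversely, a reflexive space $X$ has uniform normal structure if the inequality holds, with one constant, on all (not necessarily convex) subsets of $L^2([0,1];X)$. It fails for a semigroup defined on the whole of a renormed Hilbert space. We close with an application to linear convergence.

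**Mathematics subject classification:** 47H20; 47H09; 41A27; 46B20.

**Keywords and phrases:** Nonexpansive semigroup; Cesàro mean; strong converse inequality; Cramér's condition; uniform normal structure.

## 1 Introduction

Let $X$ be a nonzero real Banach space and let $C$ be a nonempty subset of $X$, which is not assumed convex unless we say so. A *nonexpansive semigroup* on $C$ is a family $\mathcal T=\{G(t):t\ge0\}$ of self-mappings of $C$ such that

1. $G(0)=I$ and $G(s+t)=G(s)G(t)$ for $s,t\ge0$;
2. $\|G(t)x-G(t)y\|\le\|x-y\|$ for $x,y\in C$ and $t\ge 0$;
3. each orbit $t\mapsto G(t)x$ is continuous.

We write $F(\mathcal T)$ for its set of common fixed points. For $x\in C$ and a *window* $t>0$, put
$$\sigma_tx=\frac1t\int_0^tG(s)x\,ds,\qquad \omega(x,t)=\max_{0\le h\le t}\|x-G(h)x\|.$$
Clearly $\|x-\sigma_tx\|\le\omega(x,t)$. We say that $X$ has *property* (SC) if there is a constant $K$ such that
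$$\omega(x,t)\le K\|x-\sigma_tx\|\tag{1}$$
for every nonexpansive semigroup on every subset $C$ of $X$, every $x\in C$ and every $t>0$. For linear approximation processes, estimates of this type are called strong converse inequalities; see Ditzian and Ivanov [6].

In 1975, Brézis [3] showed that, for a semigroup generated by an $m$-accretive operator, the resolvent residual is bounded by a multiple of $\frac1t\int_0^t\|x-G(s)x\|\,ds$. There the norm is inside the integral. In (1) it is outside, so cancellation has to be excluded.

In 1997, Shimizu and Takahashi proved the following result, on which many algorithms rest.

**Theorem 1** ([14]). *Let $C$ be a bounded closed convex subset of a Hilbert space and let $\mathcal T$ be a nonexpansive semigroup on $C$. For each $h\ge0$, $\sup_{x\in C}\|G(h)\sigma_tx-\sigma_tx\|\to0$ as $t\to\infty$.*

It is applied through the estimate
$$\|x-G(h)x\|\le2\|x-\sigma_tx\|+\|G(h)\sigma_tx-\sigma_tx\|.\tag{2}$$
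Rates for the last term, for a single mapping in a uniformly convex space, are given by Freund and Kohlenbach [7].

In 2005, Suzuki [15] constructed a semigroup on a closed convex subset of a space of bounded continuous functions, together with a point $x\notin F(\mathcal T)$ for which $\|x-\sigma_tx\|\to0$. So (SC) can fail. Positive qualitative criteria, under compactness or Opial's condition, are recalled in the same paper. Suzuki [16] also showed that a strict convex combination of $G(a)$ and $G(b)$, with $a/b$ irrational, has fixed point set $F(\mathcal T)$. Kohlenbach and Koutsoukou-Argyraki [8] made this quantitative, with bounds depending on a modulus of equicontinuity of the semigroup.

In 2018, following Shehu [13], Okeke and Mewomo [11] considered the iteration
$$x_{n+1}=\beta_nx_n+(1-\beta_n)\sigma_{t_n}y_n,$$
where $y_n$ is produced by an equilibrium resolvent, a regularized gradient-projection step and a viscosity step. The semigroup enters only through $\sigma_{t_n}$, and they require $t_n\to\infty$ in order to remove the last term of (2). This raises the question of whether an additive term is needed at all, that is, whether (1) holds.

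In this paper we prove (1) in Hilbert spaces with $K=3$ (Theorem 2). A larger constant can be obtained there quickly from classical resolvent estimates (Remark 4), and our main results concern the limits of the phenomenon. Theorem 3 determines all probability weights on $[0,1]$ for which such an inequality holds in Hilbert spaces. Theorem 4 proves (SC) for Banach spaces with uniform normal structure. It also characterizes the spaces $X$ for which $L^2([0,1];X)$ has (SC), or equivalently in which the discrete form of (1) holds on all subsets. Example 1 strengthens Suzuki's example by placing it on the whole of a space isomorphic to a Hilbert space.

## 2 Preliminaries

The space $X$ has *uniform normal structure* (see [4, 9]) if there is $\nu<1$ such that every nonempty bounded closed convex set $D\subset X$ contains a point $z$ with
$$\sup_{y\in D}\|y-z\|\le\nu\operatorname{diam}D.$$
Uniformly convex spaces and finite-dimensional spaces have this property. If the condition is imposed only on convex hulls of finite sets, we speak of *finite uniform normal structure*. For reflexive $X$ the two notions agree (compare [1]). Indeed, the weakly compact sets $\{z\in D:\|z-y\|\le\nu\operatorname{diam}D\}$, $y\in D$, then have the finite intersection property.

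Let $\beta(X)$ be the least $\beta\ge0$ such that
$$\mathbb E\|Y-\mathbb EY\|^2\le\beta^2\,\mathbb E\|Y-Y'\|^2\tag{3}$$
for every finitely valued random vector $Y$ in $X$, where $Y'$ is an independent copy of $Y$. Related moment comparisons are studied in [10]. Jensen's inequality gives $\beta(X)\le1$. Write $L^p(X)=L^p([0,1];X)$. Applying (3) pointwise and integrating, we get
$$\beta(L^2(X))\le\beta(X).\tag{4}$$

**Lemma 1** ([12]). *Every Banach space $X$ satisfies one of the following.*

(i) *For all $m\in\mathbb N$ and $\eta>0$ there is a linear map $J:\ell_1^m\to X$ with $\|\xi\|\le\|J\xi\|\le(1+\eta)\|\xi\|$ for all $\xi$.*

(ii) *There are $p\in(1,2]$ and $M>0$ such that $\mathbb E\|\sum_jY_j\|^p\le M^p\sum_j\mathbb E\|Y_j\|^p$ for every finite family of independent, finitely valued, mean zero random vectors in $X$.*

Given a semigroup and a point $x$, we write $x(s)=G(s)x$ for $s\ge0$, and $d(s)=\|x(|s|)-x\|$ for $s\in\mathbb R$. Replacing $G(s)$ by $G(ts)$, we may always take $t=1$ in (1).

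**Lemma 2.** *The following hold.*

(i) *$\|x(u)-x(v)\|\le d(u-v)$ for $u,v\ge0$.*

(ii) *$d(u+v)\le d(u)+d(v)$ for $u,v\in\mathbb R$.*

(iii) *$d(h)\le\|x(u+h)-x(u)\|+2d(a)$ for $h\ge0$ and $0\le u\le a$.*

*Proof.* Part (i) expresses the nonexpansiveness of $G(\min\{u,v\})$.

For $u,v$ of equal sign, (ii) follows from (i) and the triangle inequality. For opposite signs, note that if $0\le a\le b$, then
$$d(b-a)\le\|x-x(b)\|+\|x(b)-x(b-a)\|\le d(b)+d(a).$$

For (iii), we have
$$d(h)\le\|x-x(a)\|+\|x(a)-x(a+h)\|+\|x(a+h)-x(h)\|.$$
The first and third terms are at most $d(a)$. The second is at most $\|x(u)-x(u+h)\|$. □

The next lemma is the usual suspension construction.

**Lemma 3.** *Let $S:C\to C$ be nonexpansive and let $1\le p<\infty$. Let $\widetilde C$ be the set of $f\in L^p(X)$ with values in $C$. Extend each such $f$ from $[0,1)$ to $[0,\infty)$ by $f(s+1)=Sf(s)$, and put $(G(t)f)(s)=f(s+t)$. This defines a nonexpansive semigroup on $\widetilde C$. If $f\equiv x$, then $G(k)f\equiv S^kx$ for $k\in\mathbb N$, and*
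$$(\sigma_tf)(s)=\frac1t\int_s^{s+t}S^{\lfloor u\rfloor}x\,du.\tag{5}$$

*Proof.* The extension is locally $p$-integrable because $S$ is Lipschitz. Hence its translates depend continuously on $t$. They satisfy the same recursion as $f$, which gives the semigroup law. Since $\|f(s+1)-g(s+1)\|\le\|f(s)-g(s)\|$, the function $t\mapsto\int_t^{t+1}\|f-g\|^p$ is nonincreasing. Formula (5) follows from Fubini's theorem. □

For a Borel probability measure $\mu$ on $[0,1]$, put
$$\hat\mu(\xi)=\int e^{i\xi s}\,d\mu(s),\qquad c(\mu)=\inf_{|\xi|\ge2\pi}\big(1-\operatorname{Re}\hat\mu(\xi)\big),\qquad\sigma_t^\mu x=\int G(ts)x\,d\mu(s).$$
*Cramér's condition* is $\limsup_{|\xi|\to\infty}|\hat\mu(\xi)|<1$. We recall a standard reformulation.

**Lemma 4.** *Cramér's condition holds if and only if $c(\mu)>0$.*

*Proof.* If $\hat\mu(\xi)=1$, then $\hat\mu(k\xi)=1$ for every integer $k$. Under Cramér's condition this forces $\xi=0$, and $c(\mu)>0$ follows by continuity.

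If the condition fails, choose $\xi_n$ with $\xi_{n+1}-\xi_n\ge2\pi$ and $\hat\mu(\xi_n)\to\zeta$, where $|\zeta|=1$. Then $e^{i\xi_ns}\to\zeta$ in $L^2(\mu)$. Hence $\hat\mu(\xi_{n+1}-\xi_n)\to1$ and $c(\mu)=0$. □

## 3 Main Results

We begin in Hilbert space, with the polarization argument familiar from nonlinear ergodic theory and from [14].

**Lemma 5.** *Let $\mathcal T$ be a nonexpansive semigroup on a subset of a Hilbert space. For $N>0$ and $0\le h\le N$,*
$$d(h)^2\le2\langle x(h)-x,\sigma_Nx-x\rangle+\frac1N\left(\int_0^hd(s)^2ds-\int_{N-h}^Nd(s)^2ds\right).\tag{6}$$

*Proof.* By Lemma 2(i),
$$2\langle x(h)-x,x(v)-x\rangle=d(h)^2+d(v)^2-\|x(h)-x(v)\|^2\ge d(h)^2+d(v)^2-d(v-h)^2.$$
Average over $v\in[0,N]$ and use $\int_0^Nd(v-h)^2dv=\int_0^hd^2+\int_0^{N-h}d^2$. □

**Theorem 2.** *Let $\mathcal T$ be a nonexpansive semigroup on a subset $C$ of a Hilbert space. For all $x\in C$ and $t>0$,*
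$$\|x-G(t)x\|\le2\|x-\sigma_tx\|\qquad\text{and}\qquad\omega(x,t)\le3\|x-\sigma_tx\|.$$

*Proof.* Let $t=1$, $\omega=\omega(x,1)$ and $\varepsilon=\|x-\sigma_1x\|$. Put
$$B(h)=\int_0^hd^2-\int_{1-h}^1d^2.$$
Then $B(h)=B(1-h)$ and $B(0)=0$. By (6),
$$d(h)^2\le2\varepsilon d(h)+B(h),\qquad0\le h\le1.\tag{7}$$
The choice $h=1$ proves the first inequality.

Let $0<k\le\frac12$. Lemma 2(ii) gives $d(v-u)^2\le2d(u)^2+2d(v)^2$. Integrating over $1-k\le u\le v\le1$, we obtain
$$\int_0^k(k-s)d(s)^2ds\le2k\int_{1-k}^1d^2.$$
Therefore
$$B(k)\le\int_0^k\frac{k+s}{2k}\,d(s)^2ds.\tag{8}$$
In particular $B(k)\le\frac34k\omega^2$. So (7) gives $d(s)^2\le2\varepsilon\omega+\frac34s\omega^2$ for $s\le\frac12$. Substituting this in (8) yields
$$B(k)\le\tfrac32k\varepsilon\omega+\tfrac5{16}k^2\omega^2\le\tfrac34\varepsilon\omega+\tfrac5{64}\omega^2.$$
By the symmetry of $B$, the last bound holds on all of $[0,1]$. Taking the maximum in (7), we get $\omega^2\le\frac{11}4\varepsilon\omega+\frac5{64}\omega^2$. Hence $\omega\le\frac{176}{59}\varepsilon\le3\varepsilon$. □

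*Remark 1.* The constant 2 is attained by translations $G(s)x=x+sv$. For the rotations $G(s)z=e^{i\xi s}z$ of the plane, with $\xi=5\pi/2$, we have $\omega(1,1)=2$ and $|1-\sigma_11|=|1-(1+i)/\xi|<8/9$. So the best constant in the second inequality lies between $9/4$ and $3$. We have not determined it.

For a general weight $\mu$, the integrals in (6) no longer suffice. We use instead that an orbit which returns close to its starting point is almost periodic over a few returns.

**Lemma 6.** *Let $c=c(\mu)>0$ and let $\mathcal T$ be a nonexpansive semigroup on a subset of a Hilbert space. Then*
$$\omega(x,1)\le\frac{40}c\,\delta,\qquad\text{where }\delta^2=\int d(s)^2d\mu(s).$$

*Proof.* Put $q=\sqrt{2/c}\ge1$ and $m=\int s^2d\mu$. Then $c\le1-\operatorname{Re}\hat\mu(2\pi)\le2\pi^2m$, so $m^{-1/2}\le\pi q$.

There is $a\in(0,1]$ with $d(a)^2\le\delta^2a^2/m$, since otherwise integration against $\mu$ would give $\delta^2>\delta^2$. Thus
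$$\rho:=\frac{2d(a)}a\le2\pi q\delta.$$

Let $y$ be the $a$-periodic function equal to $x(\cdot)$ on $[0,a)$. Let $0\le u<a$ and $0\le s\le1$. Write $u+s=u'+ja$ with $u'\in[0,a)$ and $j$ a nonnegative integer. Since $ja<2$, Lemma 2 gives
$$\|y(u+s)-x(u+s)\|\le d(ja)\le jd(a)\le\rho.$$
Using Lemma 2(i), Lemma 2(iii) and $2d(a)\le\rho$, we deduce
$$d(s)-2\rho\le\|y(u+s)-y(u)\|\le d(s)+\rho.\tag{9}$$

Let $y_j$ be the Fourier coefficients of $y$ in the complexified space, and put $V=\sum_{j\ne0}\|y_j\|^2$. By Parseval's identity,
$$E(s):=\frac1a\int_0^a\|y(u+s)-y(u)\|^2du=2\sum_{j\ne0}\Big(1-\cos\frac{2\pi js}a\Big)\|y_j\|^2.$$
All the frequencies $2\pi j/a$ in this sum have modulus at least $2\pi$. So (9) and Minkowski's inequality give
$$2cV\le\int E\,d\mu\le(\delta+\rho)^2.$$
On the other hand $E(h)\le4V$ for every $h$. The left inequality of (9) now shows, for $h\in[0,1]$, that
$$d(h)\le2\sqrt V+2\rho\le q(\delta+\rho)+2\rho\le(1+6\pi)q^2\delta\le\frac{40}c\,\delta.\qquad\square$$

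**Theorem 3.** *Let $\mu$ be a Borel probability measure on $[0,1]$. Let $K(\mu)$ be the least constant, possibly infinite, such that*
$$\omega(x,t)\le K(\mu)\|x-\sigma_t^\mu x\|$$
*for all nonexpansive semigroups on subsets of Hilbert spaces, all $x$ and all $t>0$. Then $K(\mu)<\infty$ if and only if $\mu$ satisfies Cramér's condition. In that case*
$$\sqrt2\,c(\mu)^{-1/2}\le K(\mu)\le2\cdot10^7\,c(\mu)^{-4}.$$

*Proof.* For $G(s)z=e^{i\xi s}z$ with $|\xi|\ge2\pi$, we have $\omega(1,1)=2$ and
$$|1-\sigma_1^\mu1|^2=|1-\hat\mu(\xi)|^2\le2\big(1-\operatorname{Re}\hat\mu(\xi)\big).$$
This proves the lower bound. By Lemma 4, it also proves that Cramér's condition is necessary.

Now let $c=c(\mu)>0$. Take $t=1$, $\omega=\omega(x,1)$ and $\varepsilon=\|x-\sigma_1^\mu x\|$. Let $N\ge1$ be an integer. Since $d(v)\le\lceil v\rceil\omega$ for $v\ge 0$, we have $\|\sigma_Nx-x\|\le(N+1)\omega/2$. Discard the last integral in (6) and integrate over $h$ against $\mu$. With Lemma 6, this gives
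$$\frac{c^2\omega^2}{1600}\le\delta^2\le2\langle\sigma_1^\mu x-x,\sigma_Nx-x\rangle+\frac{\omega^2}N\le(N+1)\varepsilon\omega+\frac{\omega^2}N.$$
Choose $N=\lceil3200/c^2\rceil$. The last term is then at most half of the left side. Since $c\le2$, we have $N+1\le3208/c^2$. Hence $\omega\le3200\cdot3208\,c^{-4}\varepsilon$. □

*Remark 2.* By the Riemann–Lebesgue lemma, Theorem 3 applies to every $\mu$ with a nonzero absolutely continuous part. It also applies to the middle-thirds Cantor measure, because for large $|\xi|$ some factor of $|\hat\mu(\xi)|=\prod_{k\ge1}|\cos(\xi/3^k)|$ is at most $2^{-1/2}$.

For a finitely supported $\mu$, Dirichlet's approximation theorem gives $c(\mu)=0$. Thus no fixed quadrature rule with nonnegative weights satisfies a strong converse inequality, although two nodes can already determine $F(\mathcal T)$ by [16].

We turn to Banach spaces, where polarization is not available. The idea is that a small residual forces almost all points of the orbit segment to lie at almost the maximal distance from its mean.

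**Lemma 7.** *If $\beta=\beta(X)<1$, then $X$ has property* (SC) *with $K=8(1-\beta)^{-2}$.*

*Proof.* Let $t=1$, $\varepsilon=\|x-\sigma_1x\|$ and $\omega=\omega(x,1)$. We may assume $\omega>0$. On $[0,1]$ put $\varphi=\omega-d$ and $\Phi(h)=\int_0^h\varphi$, so that $0\le\varphi\le\omega$. By Lemma 2(i),
$$d(h)\le\varepsilon+\|x(h)-\sigma_1x\|\le\varepsilon+\int_0^1d(h-v)\,dv.$$
Equivalently,
$$\Phi(h)+\Phi(1-h)\le\varphi(h)+\varepsilon,\qquad0\le h\le1.\tag{10}$$

The function $\varphi$ has a zero $h_0$, and one of $h_0$, $1-h_0$ is at least $\frac12$. So (10) gives $\Phi(\frac12)\le\varepsilon$. Integrating (10) over $[0,\frac12]$, we obtain
$$\int_0^1\Phi\le\Phi(\tfrac12)+\tfrac12\varepsilon\le\tfrac32\varepsilon.$$
The function $\Phi$ is nonnegative and $\omega$-Lipschitz, and $\Phi(1)\le\omega$. Hence $\int_0^1\Phi\ge\Phi(1)^2/(2\omega)$, and therefore
$$\Phi(1)\le\sqrt{3\varepsilon\omega}.\tag{11}$$

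By passing to the limit in Riemann sums, (3) applies to $Y=x(U)$ with $U$ uniform on $[0,1]$. The set $x([0,1])$ has diameter $\omega$ by Lemma 2(i). Thus
$$\omega-\Phi(1)=\int_0^1d(h)\,dh\le\varepsilon+\int_0^1\|x(h)-\sigma_1x\|\,dh\le\varepsilon+\beta\omega.$$
Together with (11) and $\varepsilon\le\omega$, this gives $(1-\beta)\omega\le(1+\sqrt3)\sqrt{\varepsilon\omega}$. Squaring completes the proof. □

**Lemma 8.** *Suppose that $\beta(X)=1$, $n\ge2$ and $\eta>0$. There is a finitely valued random vector $Y$ with $\mathbb EY=0$ and $\mathbb E\|Y\|^2\le1$ whose independent copies $e_1,\dots,e_n$ have the following property with probability greater than $\frac12$. There exist norm one functionals $f_1,\dots,f_n$ such that, for all $i,j$,*
$$\|e_i\|\le1+\eta,\qquad\|e_i-e_j\|\le1+\eta,\qquad|f_i(e_j)-\delta_{ij}|\le\eta.\tag{12}$$

*Proof.* Since $\beta(X)=1$, we can choose $Y$ with $\mathbb EY=0$, $\mathbb E\|Y-Y'\|^2=1$ and $\mathbb E\|Y\|^2=1-\alpha$, where $\alpha\ge0$ is as small as we wish. For each value $y$ of $Y$, fix a norm one functional $f_y$ with $f_y(y)=\|y\|$. Put
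$$R=\|Y\|,\quad R'=\|Y'\|,\quad W=\|Y-Y'\|,\quad Z=f_Y(Y-Y').$$
Then $|Z|\le W$ and $\mathbb E[Z\mid Y]=R$. In particular $\mathbb E[WR]\ge\mathbb E[ZR]=\mathbb ER^2$. It follows that
$$\mathbb E(Z-R)^2=\mathbb EZ^2-\mathbb ER^2\le\alpha,\qquad\mathbb E(W-R)^2\le1-\mathbb ER^2=\alpha.$$
By symmetry $\mathbb E(W-R')^2\le\alpha$. Hence $\mathbb E(R-R')^2\le4\alpha$, that is, $\operatorname{Var}R\le2\alpha$.

Consequently, as $\alpha\to0$, we have $R\to1$, $W\to1$ and $f_Y(Y')=R-Z\to0$ in mean square. Take $f_i=f_{e_i}$ and apply Chebyshev's inequality to the finitely many conditions in (12). □

For a mapping $S:C\to C$, write $A_nx=\frac1n\sum_{k=1}^nS^kx$.

**Lemma 9.** *Suppose that $\beta(X)=1$. For every $\theta>0$ there are a finite set $C\subset X$, a nonexpansive $S:C\to C$, a point $x_0\in C$ and an integer $n$ such that $\|x_0-Sx_0\|\ge\frac12$ and $\|x_0-A_nx_0\|\le\theta$.*

*Proof.* Let $n\ge2$ and $\lambda_k=1-k/(2n^2)$ for $0\le k\le n$. We shall choose distinct points $x_0,\dots,x_n$ and define $Sx_k=x_{\min\{k+1,n\}}$. We distinguish the two cases of Lemma 1.

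*Case* (i). Work first in $\ell_1^{n+1}$, with unit vectors $e_0,\dots,e_n$. Put
$$x_k=\lambda_ke_k\quad(1\le k\le n),\qquad x_0=\frac4ne_0+\frac1n\sum_{k=1}^nx_k.$$
For $1\le j<l\le n$ we have $\|x_j-x_l\|=\lambda_j+\lambda_l<2$. For $1\le l\le n$,
$$\|x_0-x_l\|=\frac4n+\frac1n\sum_{k=1}^n\lambda_k+\lambda_l-\frac{2\lambda_l}n\ge2+\frac1n.$$
So $S$ strictly decreases every nonzero distance, and $\|x_0-A_nx_0\|=4/n$. These finitely many strict inequalities survive the embedding $J$ when $\eta$ is small enough. It remains to take $n$ large.

*Case* (ii). Apply Lemma 8 with $\eta=1/(6n^2)$, and put $w=\frac1n\sum_je_j$. By Lemma 1(ii) and Markov's inequality, $\|w\|\le2Mn^{1/p-1}$ with probability at least $\frac12$. Fix an outcome for which both this bound and (12) hold. Put
$$x_0=-w,\qquad x_k=\lambda_ke_k\quad(1\le k\le n).$$
For $1\le j<l\le n$,
$$\|x_j-x_l\|\le\lambda_l\|e_j-e_l\|+(\lambda_j-\lambda_l)\|e_j\|\le\lambda_j+\eta,$$
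$$\|x_j-x_l\|\ge f_j(x_j-x_l)\ge\lambda_j-2\eta.$$
The lower bound also holds for $j=0$, because
$$\|x_l-x_0\|\ge f_l(\lambda_le_l+w)\ge\lambda_l+\tfrac1n-2\eta\ge\lambda_0-2\eta.$$
Thus the points are distinct, and for $0\le j<l\le n$,
$$\|Sx_j-Sx_l\|\le\lambda_{j+1}+\eta=\lambda_j-2\eta\le\|x_j-x_l\|.$$
Finally, $\|x_0-Sx_0\|\ge1-2\eta\ge\frac12$, whereas
$$\|x_0-A_nx_0\|\le2\|w\|+\frac{1+\eta}{2n}\le4Mn^{1/p-1}+\frac1n.$$
This is at most $\theta$ for large $n$. □

**Theorem 4.** *For a Banach space $X$, the following are equivalent.*

(a) *$X$ has finite uniform normal structure.*

(b) *$\beta(X)<1$.*

(c) *$L^2([0,1];X)$ has property* (SC).

(d) *There is a constant $K'$ such that*
$$\max_{1\le k\le n}\|x-S^kx\|\le K'\|x-A_nx\|$$
*for every subset $C$ of $X$, every nonexpansive $S:C\to C$, every $x\in C$ and every $n\ge1$.*

*These conditions imply that $X$ has property* (SC) *with $K=8(1-\beta(X))^{-2}$. They hold whenever $X$ has uniform normal structure, and for reflexive $X$ they are equivalent to it.*

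*Proof.* (a)⇒(b). Suppose that $\beta(X)=1$, and take vectors satisfying (12). Their convex hull has diameter at most $1+\eta$. If $z=\sum_j\theta_je_j$ is a convex combination, then $\theta_i\le1/n$ for some $i$, and
$$\|e_i-z\|\ge f_i(e_i-z)\ge1-\tfrac1n-2\eta.$$
Since $n$ and $\eta$ are arbitrary, (a) fails.

(b)⇒(a). Let $D$ be the convex hull of a finite set $P$. By the minimax theorem, with $Y$ ranging over the $P$-valued random vectors,
$$\min_{z\in D}\max_{y\in P}\|y-z\|^2=\max_Y\min_{z\in D}\mathbb E\|Y-z\|^2\le\max_Y\mathbb E\|Y-\mathbb EY\|^2\le\beta(X)^2(\operatorname{diam}D)^2.$$
By convexity, a ball containing $P$ contains $D$.

(b)⇒(c). This follows from (4) and Lemma 7.

(c)⇒(d). Let $K$ be a constant for $L^2(X)$. Put $\omega_n=\max_{k\le n}\|x-S^kx\|$ and $\varepsilon_n=\|x-A_nx\|$. Apply (1) to the semigroup of Lemma 3 and to $f\equiv x$. By (5),
$$(\sigma_nf)(s)=A_nx+\frac{1-s}n(x-S^nx).$$
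Hence $\omega_n\le K(\varepsilon_n+\omega_n/n)$. For $n\ge2K$ this gives $\omega_n\le2K\varepsilon_n$.

For $n<2K$, choose $h\in\{1,\dots,n\}$ with $\|x-S^hx\|=\omega_n$. Then
$$\omega_n\le\varepsilon_n+\frac1n\sum_{k=1}^n\|S^hx-S^kx\|\le\varepsilon_n+\Big(1-\frac1n\Big)\omega_n,$$
because the term $k=h$ vanishes. So $\omega_n\le n\varepsilon_n\le2K\varepsilon_n$.

(d)⇒(b). This is Lemma 9.

The remaining assertions follow from Lemma 7 and the first paragraph of Section 2. □

**Corollary 1.** *Let $X$ have uniform normal structure, let $K$ be as in Theorem 4, and let $\mathcal T$ be a nonexpansive semigroup on $C\subset X$. Then, for $x\in C$ and $0<\tau\le t$,*
$$\|x-\sigma_\tau x\|\le K\|x-\sigma_tx\|,\qquad\sup_{h\ge0}\|x-G(h)x\|\le K\liminf_{t\to\infty}\|x-\sigma_tx\|.$$
*In particular, the orbit of $x$ is bounded if its means are bounded along one sequence of windows tending to infinity. Moreover, if $x_n\in C$, $\inf_nt_n>0$ and $\|x_n-\sigma_{t_n}x_n\|\to0$, then $\|x_n-G(h)x_n\|\to0$ for every $h\ge0$.*

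*Proof.* Combine (1) with $\|x-\sigma_\tau x\|\le\omega(x,t)$ and $\|x-G(h)x\|\le\lceil h/t\rceil\,\omega(x,t)$. □

**Example 1.** The inequality can fail for semigroups defined on a whole space. Suppose that $y_0,y_1,\dots\in X$ satisfy $\|y_j-y_k\|\ge2$ for $j\ne k$, and $\|y_k\|\le1$ for $k\ge1$. Define $S:X\to X$ by
$$S\xi=\sum_{k\ge0}\big(1-\|\xi-y_k\|\big)^+y_{k+1}.$$
The open unit balls about the $y_k$ are disjoint, so at most one term is nonzero, and $Sy_k=y_{k+1}$. If $\xi$ and $\zeta$ lie in the balls about $y_j$ and $y_k$ with $j\ne k$, then
$$\|S\xi-S\zeta\|\le2-\|\xi-y_j\|-\|\zeta-y_k\|\le\|\xi-\zeta\|.$$
Otherwise $S\xi-S\zeta$ involves a single term, whose coefficient is 1-Lipschitz. So $S$ is nonexpansive.

(i) Let $X$ be $\ell_2$, with unit vectors $e_0,e_1,\dots$, under the equivalent norm
$$\|\xi\|=\max\Big\{2^{-1/2}\|\xi\|_2,\ \sup_{k\ge1}|2\xi_k-\xi_0|\Big\}.$$
Take $y_0=e_0$ and $y_k=e_0+e_k$ for $k\ge1$. These vectors have norm 1 and mutual distances 2. Lemma 3 gives a nonexpansive semigroup on all of $L^2(X)$, a space isomorphic to a Hilbert space, and $0$ is a common fixed point.

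The function $f\equiv y_0$ is not fixed. By (5), however, $(\sigma_tf)(s)-y_0$ is a combination of the $e_k$ with coefficients in $[0,1/t]$ whose sum is at most 1. Its $\ell_2$ norm is therefore at most $t^{-1/2}$. Hence $\sigma_tf\to f$ strongly.

(ii) In $X=\ell_1$, take $y_k=e_k$ for $k\ge1$ and $y_0=\frac1n(2e_0+e_1+\dots+e_n)$. Lemma 3 gives a semigroup on all of $L^1(\ell_1)$, which is isometric to $L^1[0,1]$. For $f\equiv y_0$ we have $\|f-G(1)f\|=2$ and $\|f-\sigma_nf\|\le4/n$. Thus $L^1[0,1]$ fails (SC), while $L^p[0,1]$ has it for $1<p<\infty$ by Theorem 4.

*Remark 3.* The necessity part of Theorem 4 uses nonconvex domains and, in continuous time, the larger space $L^2(X)$. We do not claim that (SC) for $X$ alone, or (1) on convex domains alone, implies (a).

## 4 Application

Let $C$ be a nonempty closed convex subset of a Hilbert space $H$. Let $\mathcal T$ be a nonexpansive semigroup on $C$ and let $V_1,V_2:C\to C$ be nonexpansive. The three problems of [11] correspond to
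$$V_1=P_C(I-\gamma\nabla g),\qquad V_2=Q_r(I-r\psi).$$
Here $g$ is convex with $1/L$-inverse strongly monotone gradient and $0<\gamma\le2/L$. The mapping $Q_r$ is the firmly nonexpansive equilibrium resolvent of [5]. As in [13], we take $\psi$ to be $\eta$-inverse strongly monotone, with $0<r\le2\eta$, so that $V_2$ is nonexpansive.

Assume that $\Upsilon=F(\mathcal T)\cap F(V_1)\cap F(V_2)$ is nonempty, and put
$$U_t=\tfrac14(I+V_1+V_2+\sigma_t).$$
Theorem 2 shows that a linear rate for one window persists for arbitrary longer windows. These need not tend to infinity or vary slowly.

**Theorem 5.** *Suppose that, for some $\tau>0$ and $q\in[0,1)$,*
$$\operatorname{dist}(U_\tau x,\Upsilon)\le q\operatorname{dist}(x,\Upsilon)\quad\text{for all }x\in C.$$
*Let $x_1\in C$ and $x_{n+1}=U_{t_n}x_n$, where $t_n\ge\tau$. Then $\{x_n\}$ converges strongly to some $z\in\Upsilon$, and*
$$\|x_n-z\|\le2\Big(1-\frac{(1-q)^2}{11}\Big)^{(n-1)/2}\operatorname{dist}(x_1,\Upsilon).$$

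*Proof.* Fix $x\in C$ and $t\ge\tau$. Put $r_i=\|x-V_ix\|$ for $i=1,2$, and $r_3=\|x-\sigma_tx\|$. For $p\in\Upsilon$, the identity for the squared norm of a convex combination gives
$$\|U_tx-p\|^2\le\|x-p\|^2-\tfrac1{16}(r_1^2+r_2^2+r_3^2).\tag{13}$$
By Theorem 2, $\|x-\sigma_\tau x\|\le\omega(x,t)\le3r_3$. Hence
$$(1-q)\operatorname{dist}(x,\Upsilon)\le\|x-U_\tau x\|\le\tfrac14(r_1+r_2+3r_3)\le\tfrac{\sqrt{11}}4(r_1^2+r_2^2+r_3^2)^{1/2}.$$
Substituting in (13), we obtain
$$\operatorname{dist}(U_tx,\Upsilon)^2\le\Big(1-\frac{(1-q)^2}{11}\Big)\operatorname{dist}(x,\Upsilon)^2.$$
Inequality (13) also gives $\|x_m-x_n\|\le2\operatorname{dist}(x_n,\Upsilon)$ for $m\ge n$. So $\{x_n\}$ is a Cauchy sequence, its limit lies in the closed set $\Upsilon$, and the stated bound follows. □

*Remark 4.* Suppose that $\mathcal T$ is generated by a maximal monotone operator $A$ on $H$. Let $x\in\overline{D(A)}$ and $y=(I+tA)^{-1}x$. The classical integral inequality for solutions [2], applied to $(x-y)/t\in Ay$, reads
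$$\tfrac12\|G(t)x-y\|^2-\tfrac12\|x-y\|^2\le\langle x-y,y-\sigma_tx\rangle.$$
It gives $\|x-y\|\le2\|x-\sigma_tx\|$. Since $\|y-G(h)y\|\le(h/t)\|x-y\|$, we also have $\omega(x,t)\le3\|x-y\|$. This is a second proof of (1) in this setting, with $K=6$. It shows that the Cesàro residual and the resolvent residual are equivalent stopping tests for finding a zero of $A$. Unlike the proofs of Theorems 3 and 4, it depends on both the inner product and the uniform weight.
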